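# Optimal solution sets that force strong duality in convex conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conic program over a closed convex cone in $\mathbb R^n$ is known to have zero duality gap when its optimal solution set is nonempty and bounded. We determine all sets with this effect. Let $K\subseteq\mathbb R^n$ be any convex cone and $S$ a nonempty intersection of $K$ with an affine subspace. We prove that every program over $K$ with optimal solution set $S$ has zero gap if and only if
$$\operatorname{cl}(K+\operatorname{lin}(S-S))\subseteq K+\operatorname{lin}(S).$$
If only programs with a feasible dual are admitted, the exact condition is that one of these two cones contains the other. We also find the exact conditions for level sets, which cover programs without optimal solutions. The criterion for optimal solution sets is made explicit for products of polyhedral, second-order and semidefinite cones, and for the copositive cone.

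**Keywords:** convex conic programming, strong duality, unbounded optimal solution sets, copositive programming

**2020 MSC:** 90C22, 90C25, 90C46

## 1. Introduction

A convex conic program and its Lagrangian dual may have different optimal values. Such a gap is usually excluded by exhibiting a strictly feasible point, but it can also be excluded by looking at the optimal solutions. Trnovská and Hrdina [1, Theorem 17] proved for closed cones that the primal optimal solution set is nonempty and bounded exactly when the primal is feasible, the dual is strictly feasible, and no line of the cone lies in the null space of the constraints. The gap is then zero. A version for sets that are bounded modulo lines is due to Luo, Sturm and Zhang [2]; see also [3, 4]. At the opposite extreme, the gap is zero if both programs are feasible and some recession direction of zero cost lies in the relative interior of the cone [1, Theorem 21]. Our aim is to replace these sufficient conditions by an exact description of the optimal solution sets that force a zero gap.

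Related questions have been answered with other information held fixed. Closedness of a linear image of the cone gives a zero gap together with attainment [5, 6]. For nice cones, Pataki [7] characterized the constraint systems with zero gap and dual attainment for every objective of finite optimal value. Shapiro and Nemirovski [8] showed that, among closed cones, only polyhedral ones exclude a gap whenever one of the programs is feasible. Tunçel and Wolkowicz [9] restored strong duality by passing to minimal representations. The closest in spirit is the work of Ernst and Volle [10], who characterized the feasible sets, and separately the objective functions, for which ordinary convex programs never have a gap. Here we fix the cone and the optimal solution set, and let all the linear data vary.

Section 2 contains the notation and attaches two cones to every affine section of a convex cone. Section 3 introduces two auxiliary programs, one for proving sufficiency and one for necessity. In Section 4 we characterize, for arbitrary convex cones in $\mathbb R^n$, the optimal solution sets (Theorem 7) and the level sets (Theorem 8) that force strong duality. For nice cones and programs of finite value, the same condition decides whether every representation of a given program has zero gap. Section 5 evaluates the condition. Over a product of a polyhedral cone with non-polyhedral second-order and semidefinite cones, each of the latter blocks must be bounded on the set or interior at one of its points. Over the copositive cone, certain principal submatrices, determined by the zeros of a relative interior solution, must be bounded on a parallel section.

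## 2. Preliminaries

### 2.1. Cones and their faces

All cones are convex and contain the origin. They are not assumed closed unless we say so. We write $\operatorname{lin}(X)$ for the linear span of a set $X$, $\operatorname{sub}(K)=K\cap(-K)$, and $K^*=\{s\mid s^\top x\ge0\ \forall x\in K\}$. A cone is *proper* if it is closed, pointed and has nonempty interior. We use the following standard facts from [11].

- **(p1)** $K^{**}=\operatorname{cl}(K)$, $(K_1+K_2)^*=K_1^*\cap K_2^*$, and $(K^*)^\perp=\operatorname{sub}(\operatorname{cl}(K))$.
- **(p2)** $\operatorname{relint}(K_1+K_2)=\operatorname{relint}(K_1)+\operatorname{relint}(K_2)$ and $\operatorname{relint}(K)+\operatorname{cl}(K)=\operatorname{relint}(K)$. If $x\in\operatorname{relint}(K)$, then $K+\mathbb Rx=\operatorname{lin}(K)$, and hence $K^*\cap x^\perp=K^\perp$.
- **(p3)** If $K$ is closed, $L$ is a subspace and $K\cap L$ is a subspace, then $K+L$ is closed [11, Corollary 9.1.3].
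- **(p4)** If a nonempty polyhedron $P$ misses $\operatorname{relint}(K)$, there is $h\in K^*$ with $h^\top p\le0$ and $h^\top p<h^\top x$ for all $p\in P$, $x\in\operatorname{relint}(K)$ [11, Theorem 20.2].
- **(p5)** If $K$ is proper and $s\in\operatorname{int}(K^*)$, the sets $\{x\in K\mid s^\top x\le\beta\}$ are bounded.

A subcone $G$ of a closed cone $K$ is a *face* if $x,y\in K$ and $x+y\in G$ imply $x,y\in G$. If $G$ is the smallest face containing a nonempty convex set $X\subseteq K$, then $\operatorname{relint}(X)\subseteq\operatorname{relint}(G)$, and any face that meets $\operatorname{relint}(X)$ contains $X$. For a face $G$ and $x\in\operatorname{relint}(G)$ we have
$$G=K\cap\operatorname{lin}(G),\qquad \operatorname{sub}(K+\mathbb Rx)=\operatorname{lin}(G),\qquad G^*=\operatorname{cl}(K^*+G^\perp). \tag{1}$$

A cone is *nice* if it is closed and $G^*=K^*+G^\perp$ for every face $G$. Polyhedral and semidefinite cones are nice [6], and so are products of nice cones. We call a proper cone *strictly convex* if its faces other than $\{0\}$ and $K$ are rays; second-order cones are examples. Such a cone is nice, because $K^*+G^\perp$ is a closed half-space when $G$ is a ray.

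### 2.2. Primal and dual convex conic programs

A *program over $K$* and its dual are
$$\min\ \{c^\top x\mid Ax=b,\ x\in K\}, \tag{P}$$
$$\max\ \{b^\top y\mid A^\top y+s=c,\ s\in K^*\}. \tag{D}$$
The number of rows and the rank of $A$ are arbitrary. As in [1], the feasible sets are $\mathcal P,\mathcal D$, the optimal values are $p^*,d^*$, and the optimal solution sets are $\mathcal P^*,\mathcal D^*$. We set $p^*=+\infty$ if $\mathcal P=\emptyset$ and $d^*=-\infty$ if $\mathcal D=\emptyset$. The feasible points with $x\in\operatorname{relint}(K)$, respectively $s\in\operatorname{relint}(K^*)$, form the sets $\mathcal P^0$ and $\mathcal D^0$.

With $\mathcal N(A)$ the null space of $A$, put
$$N=\mathcal N(A)\cap c^\perp,\qquad \tilde{\mathcal D}=K^*\cap(c+\mathcal N(A)^\perp).$$
Thus $\tilde{\mathcal D}$ is the set of dual feasible slacks $s$. If $Ax=b$, the dual objective equals $c^\top x-s^\top x$. *Strong duality*, or zero gap, means $p^*=d^*$. A *level set* of (P) is a nonempty set of the form $\{x\in\mathcal P\mid c^\top x=\gamma\}$.

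We need Slater's theorem (see [2, Theorem 7] or [11, Section 31]).

**Theorem 1.** *Let $K$ be closed.*

*a) If $\mathcal P^0\ne\emptyset$ and $p^*$ is finite, then $p^*=d^*$ and $\mathcal D^*\ne\emptyset$.*

*b) If $\mathcal D^0\neq\emptyset$ and $\mathcal P\ne\emptyset$, then $p^*=d^*$ and $\mathcal P^*\ne\emptyset$.*

The next lemma is a form of the known boundedness result [1, 2]. A proof is included in the Appendix.

**Lemma 2.** *If $K$ is closed, $p^*$ is finite and $K\cap N$ is a subspace, then $\mathcal D^0\ne\emptyset$, $p^*=d^*$ and $\mathcal P^*\ne\emptyset$.*

### 2.3. Sections of a convex cone

A *section* of $K$ is a nonempty intersection of $K$ with an affine subspace. Level sets are sections, and so are nonempty feasible sets and optimal solution sets. For a section $S$ we fix a point $\bar x\in\operatorname{relint}(S)$ and write
$$V=\operatorname{lin}(S-S),\qquad C=\operatorname{cl}(K+V),\qquad T=K+\operatorname{lin}(S). \tag{2}$$
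Then $S=K\cap(\bar x+V)$, $K+V\subseteq T$ and $C^*=K^*\cap V^\perp$. If $K$ is closed, $K\cap V$ is the recession cone of $S$. The objects in (2) depend only on $K$ and $S$.

**Lemma 3.** *Let $S$ be a section of $K$.*

*a) $T=K+\mathbb R\bar x=\{w\mid \bar x+tw\in K\text{ for some }t>0\}$.*

*b) A subspace $L$ satisfies $K\cap(\bar x+L)=S$ if and only if $T\cap L=V$.*

*c) If $E$ is a face of $K^*$ and $\operatorname{relint}(E)$ meets $V^\perp$, then $C\subseteq E^*+V$.*

*Proof.* a) For $v\in V$ and small $t>0$ we have $\bar x+tv\in K$, so $V\subseteq K+\mathbb R\bar x$. Since $\operatorname{lin}(S)=V+\mathbb R\bar x$, the first equality follows. If $w=k+\lambda\bar x$ with $k\in K$, then $\bar x+tw=tk+(1+t\lambda)\bar x\in K$ for small $t>0$. The reverse inclusion is clear.

b) Let $K\cap(\bar x+L)=S$. Then $V\subseteq T\cap L$. If $w\in T\cap L$, part a) gives $\bar x+tw\in S$ for some $t>0$, so $w\in V$. Conversely, let $T\cap L=V$. Then $S\subseteq\bar x+L$, and every $x\in K\cap(\bar x+L)$ has $x-\bar x\in T\cap L=V$, so $x\in S$.

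c) By (p2), $E^*\cap V=E^\perp\cap V$. Hence $E^*+V$ is closed by (p3), and it contains $K+V$. $\square$

The following three inclusions will appear in our results:
$$S+C\subseteq K+V\quad\Longrightarrow\quad C\subseteq T\quad\Longrightarrow\quad C\subseteq T\cup(-T). \tag{3}$$
Since $S\subseteq\bar x+V$, the first is equivalent to $\bar x+C\subseteq K+V$. The next lemma is proved in the Appendix.

**Lemma 4.** *If $K$ is nice, the three inclusions in (3) are equivalent.*

## 3. Auxiliary programs

In this section $S$ is a section of an arbitrary convex cone $K$.

### 3.1. The relaxed program

When $S$ is a level set, replacing $K$ by $C$ does not change the dual program.

**Lemma 5.** *Let $S$ be a level set of (P), and let $q^*=\inf\{c^\top x\mid Ax=b,\ x\in C\}$.*

*a) $\tilde{\mathcal D}\subseteq C^*$ and $d^*\le q^*$.*

*b) If $C\subseteq T\cup(-T)$, then $d^*=q^*$. If this value is also finite, the infimum is attained and $\tilde{\mathcal D}$ meets $\operatorname{relint}(C^*)$.*

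*Proof.* Since $S=K\cap(\bar x+N)$, Lemma 3 b) gives $T\cap N=V$. Every slack $c-A^\top y$ is orthogonal to $N$, hence to $V$. So $\tilde{\mathcal D}\subseteq C^*\subseteq K^*$, and (D) is also the dual of the program over $C$. Weak duality gives a).

In b) we have $C\cap N=V$. If $q^*=-\infty$, use a). Otherwise apply Lemma 2 to the program over $C$. $\square$

### 3.2. Test programs

For $u\notin V$, the *test program* $(\mathrm P_u)$ is given by any data with
$$\mathcal N(A)=V+\mathbb Ru,\qquad b=A\bar x,\qquad c\in V^\perp,\qquad c^\top u=-1.$$
We write $\gamma=c^\top\bar x$. Building a gap from a non-closed projection of the cone is an idea used in [8]; the test programs do this while keeping $S$ prescribed.

**Lemma 6.** *The program $(\mathrm P_u)$ has the following properties.*

*a) $S$ is a level set. The objective values of the feasible points are the numbers $\gamma-t$, where $t$ runs through the interval $\{t\mid\bar x+tu\in K+V\}$, which contains $0$. If $u\notin T$, then $\mathcal P^*=S$.*

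*b) $\tilde{\mathcal D}=\{s\in C^*\mid s^\top u=-1\}$. This set is nonempty if and only if $u\notin C$.*

*c) If $\bar x+u\in C$, then $d^*\le\gamma-1$.*

*Proof.* The solutions of $Ax=b$ are the points $\bar x+v+tu$ with $v\in V$, $t\in\mathbb R$. Such a point has objective value $\gamma-t$. If it lies in $K$ and $t>0$, then $u\in T$. This proves a). The formula in b) follows from the choice of $A$ and $c$, and the second claim follows from $C^{**}=C$. Part c) is a case of Lemma 5 a). $\square$

## 4. Strong duality

### 4.1. Optimal solution sets

We can now state the main result.

**Theorem 7.** *Let $S$ be a section of a convex cone $K\subseteq\mathbb R^n$, and let $V,C,T$ be given by (2). All programs below are over $K$.*

*a) The following statements are equivalent:*

- *(i) $C\subseteq T$;*
- *(ii) every program with $\mathcal P^*=S$ satisfies $p^*=d^*$;*
- *(iii) every program with $\mathcal P^*=S$ has a dual feasible slack in $\operatorname{relint}(K^*\cap V^\perp)$;*
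- *(iv) every program with $\mathcal P^*=S$ satisfies $\mathcal D\ne\emptyset$.*

*b) Every program with $\mathcal P^*=S$ and $\mathcal D\neq\emptyset$ satisfies $p^*=d^*$ if and only if $C\subseteq T$ or $T\subseteq C$. If neither inclusion holds, every positive real number is the gap $p^*-d^*$ of some program with $\mathcal P^*=S$.*

*c) Every program with $\mathcal P^*=S$ satisfies $p^*=d^*$ and $\mathcal D^*\ne\emptyset$ if and only if $T$ is closed.*

*Proof.* We first show that $\mathcal P^*=S$ implies
$$\min\{c^\top x\mid Ax=b,\ x\in T\}=p^*. \tag{4}$$
Let $x\in T$ and $Ax=b$. Then $x-\bar x\in T$, so Lemma 3 a) gives $\bar x+t(x-\bar x)\in\mathcal P$ for some $t>0$. Optimality of $\bar x$ yields $c^\top x\ge c^\top\bar x$, which proves (4).

a) Assume (i). Since $K\subseteq C\subseteq T$, equation (4) gives $q^*=p^*$. Lemma 5 b) then gives (ii) and (iii). Each of these implies (iv). If (i) fails, take $u\in C\setminus T$. By Lemma 6, the program $(\mathrm P_u)$ has $\mathcal P^*=S$ and $\mathcal D=\emptyset$, so (iv) fails.

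b) The case $C\subseteq T$ is covered by a). If $T\subseteq C$, then $\pm\bar x\in C$. By Lemma 5 a), every dual feasible slack has $s^\top\bar x=0$, so the gap is zero.

Suppose neither inclusion holds. Then $-\bar x\notin C$, and there is $w\in C\setminus T$. As $C$ is closed, $u=\varepsilon w-\bar x\notin C$ for small $\varepsilon>0$. Also $u\notin T$ and $\bar x+u\in C$. By Lemma 6, the program $(\mathrm P_u)$ has
$$\mathcal P^*=S,\qquad p^*=\gamma,\qquad -\infty<d^*\le\gamma-1.$$
Multiplying $c$ by a positive number keeps $\mathcal P^*$ and multiplies the gap by that number.

c) Let $T$ be closed and $\mathcal P^*=S$. Since $T\cap N=V$, Lemma 2 applies to the program in (4). It gives a slack $s=c-A^\top y$ in $T^*=K^*\cap\bar x^\perp$. Then $(y,s)\in\mathcal D$ and $b^\top y=p^*$.

If $T$ is not closed, take $u\in\operatorname{cl}(T)\setminus T$. Then $(\mathrm P_u)$ has $\mathcal P^*=S$. A dual solution of value $p^*$ would have $s\in K^*\cap\bar x^\perp=T^*$, hence $s^\top u\ge0$. This contradicts Lemma 6 b). $\square$

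### 4.2. Level sets

The next theorem does not require an optimal solution to exist. In it, the common value $p^*=d^*$ may be $-\infty$.

**Theorem 8.** *Let $S$ be a section of a convex cone $K\subseteq\mathbb R^n$. Consider the programs over $K$ that have $S$ as a level set.*

*a) All of them satisfy $p^*=d^*$ if and only if $S+C\subseteq K+V$.*

*b) All of them with $\mathcal D\ne\emptyset$ satisfy $p^*=d^*$ if and only if $S+C\subseteq K+V$ or $T\subseteq C$.*

*c) All of them with finite $p^*$ satisfy $p^*=d^*$ and $\mathcal P^*\ne\emptyset$ if and only if $K+V$ is closed.*

*Proof.* We begin with sufficiency. Let $S+C\subseteq K+V$. By (3) and Lemma 5, $d^*=q^*$. Take $x\in C$ with $Ax=b$, and $\varepsilon\in(0,1)$. Then
$$\varepsilon\bar x+(1-\varepsilon)x=k+v\qquad\text{for some }k\in K,\ v\in V.$$
Since $V\subseteq N$, the point $k$ is feasible and has value $\varepsilon c^\top\bar x+(1-\varepsilon)c^\top x$. Letting $\varepsilon\to0$ gives $p^*\le q^*=d^*$.

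If $K+V$ is closed, the same argument applies, and it also works with $\varepsilon=0$. A minimizer of the relaxed program then yields a minimizer of (P). Finally, if $T\subseteq C$ and $\mathcal D\ne\emptyset$, every dual feasible slack has $s^\top\bar x=0$, so the gap is zero.

For necessity in a) and b), take $w\in C$ with $\bar x+w\notin K+V$. Put $u=\varepsilon w-\bar x$ with $\varepsilon>0$. Then
$$\bar x+\frac{u}{1+\varepsilon}=\frac{\varepsilon}{1+\varepsilon}(\bar x+w)\notin K+V.$$
In particular $u\notin V$. By Lemma 6, the program $(\mathrm P_u)$ has
$$d^*\le\gamma-1<\gamma-\frac1{1+\varepsilon}\le p^*.$$
If also $T\not\subseteq C$, then $u\notin C$ for small $\varepsilon$, and the dual is feasible.

For necessity in c), take $w\in C\setminus(K+V)$ and $u=w-\bar x\notin V$. By Lemma 6, every feasible point of $(\mathrm P_u)$ has value greater than $\gamma-1\ge d^*$. So $p^*$ is finite, and no feasible point has value $d^*$. $\square$

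**Remark 9.** Let $K$ be closed. The conditions of [1] are cases in which $K+V$ is already closed.

- If $S=\mathcal P^*$ is bounded, then $K\cap V=\{0\}$, so $C=K+V\subseteq T$ by (p3). Moreover, $V^\perp$ meets $\operatorname{relint}(K^*)$ by (p4). Statement (iii) of Theorem 7 then reads $\mathcal D^0\ne\emptyset$, as in [1, Theorem 17].
- If $\mathcal D^0\ne\emptyset$, then $K\cap V$ is a subspace for every level set, and Theorem 8 c) applies.
- If $N$ meets $\operatorname{relint}(K)$, as in [1, Theorem 21], then $K+V=\operatorname{lin}(K)$ for every level set, and Theorem 8 c) applies again.

If $A\hat x=b$, then (D) amounts to minimizing $\hat x^\top s$ over $\tilde{\mathcal D}$. This is a program over $K^*$ whose dual amounts to (P). So all our results have dual counterparts, with $K^*$ in place of $K$ and sets of slacks in place of $S$.

Table 1 collects the six characterizations.

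**Table 1:** Necessary and sufficient conditions for a conclusion to hold for all programs in a class.

| Class of programs over $K$ | Conclusion | Condition |
|---|---|---|
| $\mathcal P^*=S$ | $p^*=d^*$ | $C\subseteq T$ |
| $\mathcal P^*=S$, $\mathcal D\ne\emptyset$ | $p^*=d^*$ | $C\subseteq T$ or $T\subseteq C$ |
| $\mathcal P^*=S$ | $p^*=d^*$, $\mathcal D^*\neq\emptyset$ | $T$ closed |
| $S$ is a level set | $p^*=d^*$ | $S+C\subseteq K+V$ |
| $S$ is a level set, $\mathcal D\ne\emptyset$ | $p^*=d^*$ | $S+C\subseteq K+V$ or $T\subseteq C$ |
| $S$ is a level set, $p^*$ finite | $p^*=d^*$, $\mathcal P^*\ne\emptyset$ | $K+V$ closed |

### 4.3. Representations of a given program

The test programs preserve only one level set. We now preserve the whole optimization problem. A *representation* of (P) is a program over $K$ with the same feasible set and the same objective values on that set.

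In this subsection $\mathcal P\ne\emptyset$, $\bar x\in\operatorname{relint}(\mathcal P)$, and $S$ is the level set through $\bar x$. Put $L_0=\operatorname{lin}(\mathcal P-\mathcal P)$. Then $\bar x\in\operatorname{relint}(S)$ and $V=L_0\cap c^\perp$, and Lemma 3 a) gives $T=K+\operatorname{lin}(\mathcal P)$. Let
$$\Sigma=K^*\cap(c+L_0^\perp),\qquad \Delta=\{c^\top\bar x-s^\top\bar x\mid s\in\Sigma\}.$$
The interval $\Delta$ is the range of the dual objective when the equations describe exactly the affine hull $\bar x+L_0$ of $\mathcal P$ (compare the minimal representations of [9]).

**Theorem 10.** *Let $K$ be any convex cone and let $\mathcal P\ne\emptyset$.*

*a) If $C\subseteq T\cup(-T)$, all representations of (P) have the same dual optimal value, namely $\inf\{c^\top x\mid x\in C\cap(\bar x+L_0)\}$.*

*b) Otherwise, some representation has an infeasible dual, and every interior point of $\Delta$ is the dual optimal value of some representation.*

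*Proof.* a) Let $(\hat A,\hat b,\hat c)$ be a representation. It has $S$ as a level set, and $\hat c$ agrees with $c$ on $\operatorname{lin}(\mathcal P)$. Lemma 3 b), applied to the section $\mathcal P$, gives $T\cap\mathcal N(\hat A)=L_0$. So if $x\in C$ and $\hat Ax=\hat b$, then
$$x-\bar x\in(T\cup(-T))\cap\mathcal N(\hat A)=L_0.$$
The claim now follows from Lemma 5 b).

b) Take $w\in C\setminus(T\cup(-T))$ and $\lambda,\mu\in\mathbb R$. The vector $u=w+\lambda\bar x$ lies outside $T\cup(-T)$, and hence outside $\operatorname{lin}(\mathcal P)$. Choose data with
$$\mathcal N(\hat A)=L_0+\mathbb Ru,\qquad \hat b=\hat A\bar x,\qquad \hat c-c\in\mathcal P^\perp,\qquad \hat c^\top u=\mu.$$
Then $T\cap\mathcal N(\hat A)=L_0$, so this is a representation by Lemma 3 b). Its dual feasible slacks are the $s\in\Sigma$ with $s^\top w+\lambda s^\top\bar x=\mu$.

Since $\Sigma\subseteq C^*$, the convex set $\Gamma=\{(s^\top\bar x,s^\top w)\mid s\in\Sigma\}$ lies in $\mathbb R^2_+$. We have shown that every non-vertical line $\ell$ gives a representation with dual optimal value
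$$c^\top\bar x-\inf\{\tau\mid(\tau,\sigma)\in\Gamma\cap\ell\}.$$
The line $\sigma=-1$ gives an infeasible dual. It remains to make the infimum equal to a given interior point $\tau_0$ of the projection of $\Gamma$ onto the first axis.

If $\Gamma$ lies on a line, take a different non-vertical line through the point of $\Gamma$ with abscissa $\tau_0$. Otherwise, let $z_0$ be the lowest point of $\operatorname{cl}(\Gamma)$ with abscissa $\tau_0$, and take $z_1\in\operatorname{int}(\Gamma)$ with a larger abscissa. The line through these two points contains the segment $(z_0,z_1]\subseteq\Gamma$. It contains no point of $\Gamma$ to the left of $z_0$, because $z_0\notin\operatorname{int}(\Gamma)$. $\square$

For nice cones, the condition of Theorem 7 a) therefore remains necessary when the whole problem is prescribed.

**Theorem 11.** *Let $K$ be nice and $p^*$ finite. The following statements are equivalent:*

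- *(i) $C\subseteq T$;*
- *(ii) every representation of (P) has zero gap;*
- *(iii) every representation of (P) has a feasible dual.*

*If $K^*$ is also nice, they are equivalent to:*

- *(iv) $\mathcal D\ne\emptyset$ and the subspaces $G^\perp$ and $E^\perp$ are orthogonal, where $G$ and $E$ are the smallest faces of $K$ and $K^*$ containing $\mathcal P$ and $\tilde{\mathcal D}$, respectively.*

*Proof.* Lemma 4 and Theorem 8 a) show that (i) implies (ii). Clearly (ii) implies (iii). Theorem 10 b) and Lemma 4 show that (iii) implies (i).

The orthogonality in (iv) means $E^\perp\subseteq\operatorname{lin}(G)$. Assume (i). Then $d^*=p^*$ is finite, so $\tilde{\mathcal D}$ meets $\operatorname{relint}(C^*)$ by Lemma 5 b). Hence $C^*\subseteq E$, and (p1) and (1) give
$$E^\perp\subseteq(C^*)^\perp=\operatorname{sub}(C)\subseteq\operatorname{sub}(T)=\operatorname{lin}(G).$$

Conversely, assume (iv). Since $K^*$ is nice, $E^*=K+E^\perp\subseteq T$. The set $\tilde{\mathcal D}\subseteq V^\perp$ meets $\operatorname{relint}(E)$, so Lemma 3 c) gives $C\subseteq E^*+V\subseteq T$. $\square$

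## 5. Strong duality for special cones

### 5.1. Products of cones

Let
$$K=K_0\times K_1\times\dots\times K_r,\qquad K_0\text{ polyhedral},\quad K_1,\dots,K_r\text{ proper}. \tag{5}$$
For a section $S$ we consider the following condition.

**Condition B.** For each $i\ge1$, either the block $x_i$ is bounded on $S$, or $x_i\in\operatorname{int}(K_i)$ for some $x\in S$.

When the second alternative holds for all $i\ge1$, this is the partial polyhedral Slater condition (see [12]). The separate treatment of strictly satisfied constraints is in the spirit of Rockafellar's theorem on faithfully convex programs [13].

**Theorem 12.** *Let $S$ be a section of the cone (5).*

*a) If Condition B holds, every program with level set $S$ satisfies $p^*=d^*$. If this value is finite, then for each $i\ge1$ the block $x_i$ is bounded on $S$ if and only if some dual feasible slack has $s_i\in\operatorname{int}(K_i^*)$.*

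*b) Suppose each of $K_1,\dots,K_r$ is a semidefinite cone of order at least $2$ or a strictly convex cone of dimension at least $3$. Then Condition B is equivalent to $C\subseteq T$.*

*Proof.* Every $s\in C^*$ is constant on $S$. Hence, by (p5),
$$s\in C^*,\ s_i\in\operatorname{int}(K_i^*)\quad\Longrightarrow\quad x_i\text{ is bounded on }S. \tag{6}$$

a) Write $K=K_0\times K'\times K''$, where $K''$ collects the blocks $i\ge1$ that are bounded on $S$. By Condition B, the smallest face containing $S$ has the form $G=G_0\times K'\times G''$, and $\bar x'\in\operatorname{int}(K')$.

Take $e\in\operatorname{int}((K'')^*)$. Minimizing $-e^\top x''$ over $S=G\cap(\bar x+V)$ is a strictly feasible program over $G$ with finite value. Theorem 1 a) gives $m\in V^\perp$ with $m-(0,0,e)\in G^*$. By polyhedrality and (1),
$$G_0^*=K_0^*+G_0^\perp,\qquad e+(G'')^*\subseteq\operatorname{int}((K'')^*)+(G'')^\perp.$$
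Subtracting from $m$ a suitable element of $G^\perp\subseteq V^\perp$, we obtain $\bar s\in C^*$ with $\bar s''\in\operatorname{int}((K'')^*)$.

Let $w\in C$, say $w=\lim(k^j+v^j)$ with $k^j\in K$, $v^j\in V$. The numbers $\bar s^\top k^j$ converge, so by (p5) we may assume $(k^j)''\to k''\in K''$. Identify $K'$ with $\{0\}\times K'\times\{0\}$, and let $P$ be the polyhedral cone $(K_0\times\{0\}\times\{0\})+V$. Then
$$z:=w-(0,0,k'')\in\operatorname{cl}(P+K').$$

We claim that $z+\bar x'\in P+K'$. Otherwise the polyhedron $z+\bar x'-P$ misses $K'$. Then (p4) gives a vector $h$ that is nonnegative on $K'$ and on $P$, with $h^\top(z+\bar x')<h^\top\bar x'$. This contradicts $z\in\operatorname{cl}(P+K')$. Consequently,
$$\bar x+w=(\bar x_0,0,\bar x''+k'')+(z+\bar x')\in K+V.$$
So $S+C\subseteq K+V$, and Theorem 8 a) gives $p^*=d^*$.

If this value is finite, Lemma 5 b) gives a dual feasible slack $s\in\operatorname{relint}(C^*)$. Then $s-\varepsilon\bar s\in K^*$ for small $\varepsilon>0$, so $s''\in\operatorname{int}((K'')^*)$. The converse follows from (6) and Lemma 5 a).

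b) Condition B implies $C\subseteq T$ by the proof of a) and (3). Suppose that $C\subseteq T$, that $x_i$ is unbounded on $S$, and that $\bar x_i\notin\operatorname{int}(K_i)$. We derive a contradiction.

By (6), the convex cone $\{s_i\mid s\in C^*\}\subseteq K_i^*$ misses $\operatorname{int}(K_i^*)$. Separation gives a nonzero $z\in K_i$ orthogonal to this cone. So $C$ contains the vectors with $i$-th block $\pm z$ and all other blocks zero. From $C\subseteq T$ we obtain
$$\operatorname{cl}(K_i+\mathbb Rz)\subseteq K_i+\mathbb R\bar x_i. \tag{7}$$
By (1), $z$ lies in the smallest face of $K_i$ containing $\bar x_i$.

Let $K_i$ be a semidefinite cone. Choose nonzero vectors $a$ in the range of $z$ and $h$ in the kernel of $\bar x_i$. Then $a^\top h=0$. Since $-aa^\top\in K_i+\mathbb Rz$, the matrix
$$W=ah^\top+ha^\top=\lim_{t\downarrow0}\frac{(a+th)(a+th)^\top-aa^\top}{t}$$
belongs to the left side of (7). For every $\lambda$ we have $h^\top(W+\lambda\bar x_i)h=0$ and $(W+\lambda\bar x_i)h=\|h\|^2a\neq0$. So $W+\lambda\bar x_i$ is never positive semidefinite, contrary to (7).

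Let $K_i\subseteq\mathbb R^d$ be strictly convex, with $d\ge3$. Then $z$ and $\bar x_i$ span the same ray, which is a face. By (7) and (1), the cone $Q=K_i+\mathbb Rz$ is closed and $\operatorname{sub}(Q)=\mathbb Rz$. The connected set $\mathbb R^d\setminus\mathbb Rz$ has points both inside and outside $Q$. Hence it contains a boundary point $k+\lambda z$ of $Q$, where $k\in K_i\setminus\mathbb Rz$. A hyperplane supporting $Q$ at this point cuts out a face of $K_i$, different from $K_i$, that contains both $k$ and $z$. This contradicts strict convexity. $\square$

The cones in part b) are nice, so Theorems 7 and 11 give the following result. It covers mixed linear, second-order and semidefinite programs.

**Corollary 13.** *Let $K$ be as in Theorem 12 b).*

*a) For a section $S$, every program with $\mathcal P^*=S$ has zero gap if and only if $S$ satisfies Condition B.*

*b) If $p^*$ is finite, every representation of (P) has zero gap if and only if the level set through a point of $\operatorname{relint}(\mathcal P)$ satisfies Condition B.*

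For a single semidefinite block, two ranks decide which gaps can occur.

**Corollary 14.** *Let $S$ be a section of the semidefinite cone $\mathbb S^n_+$, $n\ge2$. Let $f$ and $g$ be the largest ranks in the recession cone of $S$ and in $S$, respectively.*

*a) $S$ is the optimal solution set of a program with infeasible dual if and only if $f>0$ and $g<n$.*

*b) $S$ is the optimal solution set of a program with a finite positive gap if and only if $0<f<g<n$.*

*Proof.* By Theorem 12 b), $C\subseteq T$ holds exactly when $f=0$ or $g=n$. In view of Theorem 7, it remains to show that $T\subseteq C$ holds exactly when $f=g$.

Let $G$ be the smallest face containing $S$. It contains $K\cap V$, and its relative interior consists of its matrices of rank $g$. If $f=g$, then $V$ meets $\operatorname{relint}(G)$. So $\operatorname{lin}(S)\subseteq\operatorname{lin}(G)\subseteq K+V$ by (p2), and $T\subseteq C$.

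If $f<g$, then (p4) gives $h\in G^*\cap V^\perp$ that is positive at $\bar x$. By niceness, we can change $h$ by an element of $G^\perp$ so that $h\in C^*$. Thus $-\bar x\notin C$. $\square$

The next example shows that Condition B can hold when neither optimal value is attained.

**Example 15.** Over $(X,Y)\in\mathbb S^2_+\times\mathbb S^2_+$ consider
$$\min\ \{X_{22}+2Y_{12}\mid X_{12}-Y_{12}=1,\ Y_{11}=1,\ Y_{22}=0\}.$$
The constraints force $Y=e_1e_1^\top$ and $X_{12}=1$, so $p^*=0$ is not attained. Every level set satisfies Condition B, and hence $d^*=0$. The dual maximizes $y_1+y_2$ subject to
$$\begin{pmatrix}0&-y_1/2\\-y_1/2&1\end{pmatrix}\succeq0,\qquad\begin{pmatrix}-y_2&1+y_1/2\\1+y_1/2&-y_3\end{pmatrix}\succeq0.$$
These conditions force $y_1=0$ and $y_2<0$, so $d^*$ is not attained either. Each of the Slater, boundedness and closedness conditions in [1, Section 4] gives attainment on one side when the values are finite. So none of them applies here.

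The criterion cannot be expressed through the recession cone and the smallest face of $S$ alone.

**Example 16.** In $K=\mathbb S^2_+\times\mathbb S^2_+$ let
$$S_1=\{(X,Y)\in K\mid X_{22}=1,\ Y=e_1e_1^\top\},\qquad S_2=\{(X,Y)\in K\mid X_{22}=1,\ Y=X_{12}e_1e_1^\top\}.$$
Both sets have recession cone $\mathbb R_+(e_1e_1^\top,0)$ and smallest face $\mathbb S^2_+\times\mathbb R_+e_1e_1^\top$. The set $S_1$ satisfies Condition B. On $S_2$ the block $Y$ is unbounded and singular. By Corollary 13, only $S_1$ forces a zero gap.

### 5.2. The copositive cone

Let $K$ be the cone of symmetric $n\times n$ matrices $X$ with $z^\top Xz\ge0$ for all $z\ge0$. Under the trace inner product, $K^*$ consists of the finite sums of matrices $zz^\top$ with $z\ge0$.

A *zero* of $X\in K$ is a nonzero $u\ge0$ with $u^\top Xu=0$. It satisfies $Xu\ge0$, and $(Xu)_i=0$ for $i\in\operatorname{supp}(u)$. For an index set $J$, we write $X_J$ for the principal submatrix and $\mathbb R^J$ for the vectors supported in $J$.

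The following lemma describes the faces of $K^*$. Its proof, given in the Appendix, uses a device familiar from descriptions of the interior of $K^*$ (compare [14]).

**Lemma 17.** *Let $E$ be a face of $K^*$ and $Z=\{z\ge0\mid zz^\top\in E\}$. If $H$ is the support of an element of $Z$, then $Z_H:=Z\cap\mathbb R^H$ equals $\operatorname{lin}(Z_H)\cap\mathbb R^n_+$. In particular, $Z$ is the union of the finitely many polyhedral cones $Z_H$.*

Let $S$ be a section of $K$ and $\bar X\in\operatorname{relint}(S)$. Call an index set *critical* if it has the form $\operatorname{supp}(u)\cup\{i\}$, where $u$ is a zero of $\bar X$ and $(\bar Xu)_i=0$. The index $i$ may belong to $\operatorname{supp}(u)$. Let $\hat S=K\cap(I+V)$ be the section parallel to $S$ through the identity matrix.

**Theorem 18.** *Every program over the copositive cone with $\mathcal P^*=S$ satisfies $p^*=d^*$ if and only if $X_J$ is bounded on $\hat S$ for every critical set $J$.*

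*Proof.* Let $E$ be the smallest face of $K^*$ containing $C^*$, and let $Z$ be as in Lemma 17. Since $E$ is generated by the matrices $zz^\top$ with $z\in Z$,
$$E^*=\{W\mid z^\top Wz\ge0\ \ \forall z\in Z\}.$$
We have $E^*\subseteq C$, and $C\subseteq E^*+V$ by Lemma 3 c). By Theorem 7 a), the set $S$ therefore forces a zero gap exactly when $E^*\subseteq T$.

*Step 1: $X_J$ is bounded on $\hat S$ if and only if $\mathbb R^J_+\subseteq Z$.*

Let $X_J$ be bounded and $z\in\mathbb R^J_+$. Minimizing $-z^\top Xz$ over $\hat S$ is a strictly feasible program with finite value. Theorem 1 a) gives $M\in V^\perp$ with $M-zz^\top\in K^*$. Then $M\in C^*\subseteq E$, so $z\in Z$.

Conversely, let $\mathbb R^J_+\subseteq Z$, and take $\bar Y\in C^*\cap\operatorname{relint}(E)$. For each $z\in Z$ there is $t>0$ with $t\bar Y-zz^\top\in K^*$. Hence $0\le z^\top Xz\le t\operatorname{tr}(\bar Y)$ on $\hat S$. The choices $z=e_j+e_k$ with $j,k\in J$ bound $X_J$.

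*Step 2: if $\mathbb R^J_+\subseteq Z$ for all critical $J$, then $E^*\subseteq T$.*

This step can also be deduced from the description of feasible directions by Dickinson and Hildebrand [15]. We give a direct argument.

Suppose $W\in E^*\setminus T$. For each positive integer $k$, the form of $\bar X+W/k$ has a negative minimum $\mu_k$ on the standard simplex, attained at some $v_k$. Since $\bar X$ is copositive, $\mu_k\to0$. Along a subsequence, the vectors $v_k$ have a common support $H$ and converge to a zero $u$ of $\bar X$ with $\operatorname{supp}(u)\subseteq H$.

The first-order conditions read
$$((\bar X+W/k)v_k)_i=\mu_k,\qquad i\in H.$$
In the limit, $(\bar Xu)_i=0$ for $i\in H$. Therefore
$$\mu_k=u^\top(\bar X+W/k)v_k=u^\top Wv_k/k.$$
So $u^\top Wv_k<0$, and $u^\top Wu\le0$.

For $i\in H$, the set $\operatorname{supp}(u)\cup\{i\}$ is critical. Thus $(u+te_i)^\top W(u+te_i)\ge0$ for all $t\ge0$. It follows that $u^\top Wu=0$ and $(Wu)_i\ge0$ for $i\in H$. Hence $u^\top Wv_k\ge0$, a contradiction.

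*Step 3: if $E^*\subseteq T$, then $\mathbb R^J_+\subseteq Z$ for all critical $J$.*

Let $u$ be a zero of $\bar X$. Then $uu^\top\in K^*\cap\bar X^\perp=T^*\subseteq C^*$, so $u\in Z$. Let $Q$ be the sum of $\mathbb Ru$ and of those cones $Z_H$ from Lemma 17 that contain $u$. This cone is polyhedral. We claim that
$$e_j\in Q\quad\text{whenever }(\bar Xu)_j=0. \tag{8}$$

Take $h\in Q^*$; then $h^\top u=0$. Let $\Pi$ be the orthogonal projector onto $u^\perp$, and put $W=hu^\top+uh^\top+\rho\Pi$ with $\rho>0$. We have
$$z^\top Wz=2(h^\top z)(u^\top z)+\rho\|\Pi z\|^2.$$
This is nonnegative on every $Z_H$ that contains $u$. Each remaining $Z_H$ meets $\mathbb Ru$ only at $0$, so on it $\|\Pi z\|\ge\kappa\|z\|$ for some $\kappa>0$. Hence $W\in E^*\subseteq T$ for large $\rho$.

Thus $W+\lambda\bar X$ is copositive for some $\lambda$, and $u$ is a zero of this matrix. Consequently,
$$(W+\lambda\bar X)u=\|u\|^2h+\lambda\bar Xu\ge0.$$
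So $h_j\ge0$ whenever $(\bar Xu)_j=0$. Since $Q^{**}=Q$, this proves (8).

Now let $J=\operatorname{supp}(u)\cup\{i\}$ with $(\bar Xu)_i=0$. By (8), for each $j\in J$ we can write
$$e_j+\alpha u=\sum_H z_H,\qquad \alpha\in\mathbb R,\quad z_H\in Z_H,\quad u\in Z_H.$$
The vectors $z_H$ are nonnegative, so they are supported in $J$. Therefore $Z\cap\mathbb R^J$ spans $\mathbb R^J$.

Moreover, $J$ is the support of an element of $Z$. If $i\in\operatorname{supp}(u)$, take $u$. Otherwise, use $j=i$ and take $u+z_H$ for a term with $(z_H)_i>0$. Lemma 17 now gives $Z_J=\mathbb R^J_+$. The three steps prove the theorem. $\square$

In particular, the gap is zero whenever the optimal solutions exist and all share their critical submatrices. In contrast with Corollary 14, an unbounded set on the boundary of the copositive cone can force a zero gap.

**Example 19.** Let $n=3$ and $S=\{X\in K\mid X_{11}=X_{22}=1,\ X_{12}=-1\}$. The matrix $\bar X\in S$ whose remaining entries equal $1$ lies in $\operatorname{relint}(S)$. Its zeros are the positive multiples of $u=(1,1,0)^\top$, and $\bar Xu=(0,0,2)^\top$. The only critical set is $\{1,2\}$, and $X_{\{1,2\}}$ is constant on $\hat S$. So every program with $\mathcal P^*=S$ has zero gap.

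If we add the equation $X_{13}+X_{23}=0$, the set $\{1,2,3\}$ becomes critical, while $X_{33}$ remains unbounded. The smaller section does not force a zero gap.

The last example shows that the conditions of Theorems 7 a) and 8 a) differ, so niceness cannot be dropped from Lemma 4.

**Example 20.** Let $n=2$ and $S=\{X\in K\mid X_{11}=0,\ X_{12}=1\}$. The only critical set is $\{1\}$, so every program with $\mathcal P^*=S$ has zero gap. However, $S$ is a level set of $\min\{X_{12}\mid X_{11}=0,\ X\in K\}$, which has $p^*=0$. A dual slack would have entries $s_{12}=1/2$ and $s_{22}=0$, so the dual is infeasible.

## 6. Conclusions

For every convex cone in $\mathbb R^n$ we have described the optimal solution sets and the level sets that force a zero duality gap, with and without the assumption of dual feasibility. The boundedness and recession conditions of [1] are special cases. For nice cones and finite optimal values, the criterion also decides whether a given program can be rewritten over the same cone so that a gap appears. For optimal solution sets, it becomes a blockwise rule in mixed linear, second-order and semidefinite programming, and a condition on principal submatrices in copositive programming.

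The conditions are exact for classes of programs that share the prescribed set. An individual program may still have zero gap when they fail. For the completely positive cone, Theorem 7 applies, but we have not obtained an explicit form comparable to Theorem 18.

## Appendix A. Proofs of lemmas

*Proof (Lemma 2).* Suppose $c+\mathcal N(A)^\perp$ misses $\operatorname{relint}(K^*)$. By (p4) there is $z\in K$ with $Az=0$, $c^\top z\le0$, and $c^\top z<s^\top z$ for all $s\in\operatorname{relint}(K^*)$. Since $p^*$ is finite, $c^\top z=0$. Thus $z$ lies in the subspace $K\cap N$, so $z\in\operatorname{sub}(K)=(K^*)^\perp$. This contradicts the strict inequality. Hence $\mathcal D^0\ne\emptyset$, and Theorem 1 b) gives the rest. $\square$

*Proof (Lemma 4).* Assume $C\subseteq T\cup(-T)$ and let $w\in C$. We must show that $\bar x+w\in K+V$.

Choose $\sigma\in\{1,-1\}$ and $\lambda\ge0$ with $\sigma w+\lambda\bar x\in K$. Let $F$ be the smallest face containing $k=\sigma w+(\lambda+1)\bar x$. Then $\bar x\in F$, so $S\subseteq F$, $V\subseteq\operatorname{lin}(F)$ and $w\in\operatorname{lin}(F)$. Also
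$$k\in\operatorname{relint}(F)+V=\operatorname{relint}(F+V).$$

Let $s\in F^*\cap V^\perp$. By niceness, $s=s_1+s_2$ with $s_1\in K^*$ and $s_2\in F^\perp\subseteq V^\perp$. Then $s_1\in C^*$, and $s^\top w=s_1^\top w\ge0$. By (p1), $w\in\operatorname{cl}(F+V)$.

If $\sigma=-1$, then (p2) gives $(\lambda+1)\bar x=k+w\in\operatorname{relint}(F)+V$. So $S$ meets $\operatorname{relint}(F)$, and $w\in\operatorname{lin}(F)\subseteq T$. We may therefore take $\sigma=1$ from the start. In that case (p2) gives
$$(\lambda+1)(\bar x+w)=k+\lambda w\in F+V\subseteq K+V.\qquad\square$$

*Proof (Lemma 17).* Let $z_0\in Z$ have support $H$. Choose $z_1,\dots,z_p\in Z_H$ spanning $\operatorname{lin}(Z_H)$, and put $Y=\sum_{j=1}^pz_jz_j^\top\in E$.

Let $z\in\operatorname{lin}(Z_H)$ be nonnegative. Since $z$ lies in the range of $Y$, the matrix $Y-\delta zz^\top$ is positive semidefinite for some $\delta>0$. Write it as $\sum_{l=1}^qa_la_l^\top$ with $a_l\in\mathbb R^H$. For large $t$, all the vectors $tz_0\pm a_l$ are nonnegative, and
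$$Y+qt^2z_0z_0^\top=\delta zz^\top+\frac12\sum_{l=1}^q\left[(tz_0+a_l)(tz_0+a_l)^\top+(tz_0-a_l)(tz_0-a_l)^\top\right].$$
The left side lies in the face $E$, and every term on the right lies in $K^*$. Hence $zz^\top\in E$, that is, $z\in Z_H$. The reverse inclusion is clear. $\square$
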